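\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\prefix}{\sqsubseteq}
\newcommand{\last}{\mathsf{last}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\tr}[1]{[#1]_K}
\newcommand{\NEXP}{\textsf{NEXPTIME}}

\title{A Short Proof that Quantitative Reachability\\ Stackelberg-Pareto Synthesis is \NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Stackelberg-Pareto synthesis with quantitative reachability objectives, Player~0 commits to a strategy on a weighted graph. He must reach his target within a given budget in every play that is Pareto-optimal for Player~1, who has several targets. Brihaye, Bruyère and Reghem proved that this problem is \NEXP-complete when all targets share one non-negative weight function. We give a short proof of their theorem. Its main step shows that, by ignoring cycles once his budget is exhausted, Player~0 can make all costs above an explicit threshold irrelevant. A positive instance is then certified by a tree of exponential size lying in the winning region of a Büchi game. For the lower bound, we give a direct reduction from dependency quantified Boolean formulas.
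\end{abstract}

\section{Introduction}

The environment of a reactive system often has goals of its own, and a controller then only needs to be correct against behaviors that serve those goals. \emph{Stackelberg-Pareto games}~\cite{BRT21} model this situation on a graph. The leader, Player~0, makes his strategy public. The follower, Player~1, has several objectives and chooses a play that is Pareto-optimal for them among the plays that the strategy allows. The \emph{Stackelberg-Pareto synthesis} (SPS) problem asks for a strategy under which all such plays satisfy the leader.

Brihaye, Bruyère and Reghem~\cite{BBR23} proved that the SPS problem is \NEXP-complete for \emph{quantitative reachability} objectives, with one non-negative weight function common to all targets. The difficulty in the upper bound is that the follower has infinitely many possible cost vectors. They overcome it by showing that a solution can be improved until its Pareto-optimal costs are exponentially bounded. This takes an induction on the number of targets, in which the size of the Pareto front and the depth of a tree of witnesses are estimated together. They then build an exponential-memory strategy from lassos and punishing strategies, and show how to verify it.

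\paragraph{Our contribution.}
We prove the same theorem (Theorem~\ref{thm:main}) without bounding the Pareto-optimal costs. We look instead at the plays that the leader \emph{loses}, since these are the ones that must be dominated. Once his budget is exhausted, the leader only wants the follower's costs to be large. He can therefore ignore every cycle from that moment on, because the real costs are at least those he has in mind, and the latter are small. It follows that lost plays remain dominated when their finite costs are capped at an explicit threshold (Proposition~\ref{prop:robust}).

There are exponentially many capped vectors, and one dominating history for each of them is enough. These histories form a tree that can be shortened to exponential size and checked by solving one Büchi game. The proof needs no induction on the number of targets, no reduction to weights in $\{0,1\}$, no estimate of the Pareto front, and no verification of Mealy machines.

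In~\cite{BBR23}, the lower bound is imported from the Boolean case~\cite{BRT21}. That argument is all one needs, but we include a short direct reduction to keep the proof self-contained. We thus rely on two classical results only: Büchi games are solvable in polynomial time with memoryless strategies, and dependency quantified Boolean formulas (DQBF) are \NEXP-hard.

\paragraph{Related work.}
Synthesis against rational environments goes back to~\cite{FKL10,KPV16}. The SPS problem for Boolean objectives is solved in~\cite{BRT21,BFRT22}. To our knowledge, the proof in~\cite{BBR23} is the only earlier one for quantitative reachability.

Several of our tools come from earlier work. Trees of witnesses, shortened between their branching points, are due to~\cite{BRT21}. Arenas extended with truncated records appear in~\cite{BBR23}, where the truncation threshold comes from the bound on Pareto-optimal costs. Playing as if cycles had been erased is a classical technique of Ehrenfeucht and Mycielski~\cite{EM79}. Closer to our setting, cycles are removed from the strategies of the minimizing player in multi-weighted reachability games in~\cite[Proposition~3.3]{BG23}, and from a single play that has to stay over budget in~\cite[Lemma~8]{BGR24}. What we add is the use of cycle erasure in the lost part of a solution, which gives the threshold at once.

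For the lower bound, the idea of covering the lost plays of one gadget by the won plays of others, with one target per literal, follows~\cite{BRT21}, where the reduction starts from a succinct set cover problem. DQBF is used in~\cite{GLM26} to prove hardness for multi-objective stochastic games.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} defines the problem and states the theorem. Section~\ref{sec:truncate} shows that costs can be truncated, and Section~\ref{sec:certificates} derives certificates of exponential size. Section~\ref{sec:complexity} proves the two complexity bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Studied Problem}\label{sec:prelim}

The model is that of~\cite{BBR23}.

\subsection{Graph Games}

\paragraph{Arenas and plays.}
An \emph{arena} consists of a finite directed graph $(V,E)$ in which every vertex has a successor, a partition $V = V_0 \cup V_1$ between the two players, an initial vertex $v_0$, and a weight function $w \colon E \to \nat$. Null weights are allowed, and $W$ is the largest weight. A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite one. A history $h$ has a last vertex $\last(h)$ and a total weight $w(h)$. We write $h \prefix \pi$ if $h$ is a prefix, not necessarily proper, of the history or play $\pi$.

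\paragraph{Strategies.}
A \emph{strategy} $\sigma$ for Player~0 maps each history $h$ ending in $V_0$ to a successor of $\last(h)$. It is \emph{memoryless} if $\sigma(h)$ depends only on $\last(h)$. A play or history is \emph{consistent} with $\sigma$ if all the moves of Player~0 in it are those given by $\sigma$. Every consistent history extends to a consistent play.

\paragraph{Reachability costs.}
For a non-empty \emph{target} $T \subseteq V$ and a play or history $\pi$, let $\cost_T(\pi)$ be the weight of the shortest prefix of $\pi$ that ends in $T$, or $\infty$ if there is none.

\subsection{Stackelberg-Pareto Synthesis Problem}

An instance consists of an arena, a target $T_0$ for Player~0, targets $T_1,\dots,T_t$ for Player~1, and a bound $B \in \nat$. Numbers are written in binary. The \emph{value} and the \emph{cost} of $\pi$ are
\[
\val(\pi) = \cost_{T_0}(\pi), \qquad \cost(\pi) = (\cost_{T_1}(\pi),\dots,\cost_{T_t}(\pi)).
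\]
Costs are ordered componentwise, and $c < c'$ means that $c \le c'$ and $c \ne c'$. A play $\rho$ \emph{dominates} a play $\pi$ if $\cost(\rho) < \cost(\pi)$. Extending a history can only replace infinite components by finite ones, so
\begin{equation}\label{eq:prefix}
h \prefix \pi \quad\Longrightarrow\quad \val(\pi) \le \val(h) \ \text{ and } \ \cost(\pi) \le \cost(h).
\end{equation}
If $\pi$ is a play, both are equalities for all long enough prefixes $h$.

A play $\pi$ is \emph{won} if $\val(\pi) \le B$, and \emph{lost} otherwise. Given a strategy $\sigma$, a consistent play is \emph{Pareto-optimal} if no consistent play dominates it. Since $<$ is well-founded, every other consistent play is dominated by a Pareto-optimal one.

\medskip\noindent
\textbf{Problem.} A strategy for Player~0 is a \emph{solution} if all its Pareto-optimal plays are won. The \emph{SPS problem} asks whether a given instance has a solution.

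\begin{theorem}[\cite{BBR23}]\label{thm:main}
The SPS problem is \NEXP-complete.
\end{theorem}

\subsection{Tools}

\paragraph{Büchi games.}
Let $F$ be a set of vertices of a finite arena. The \emph{winning region} for $F$ is the set of vertices from which Player~0 can force infinitely many visits to $F$. It is computable in time polynomial in the size of the arena, and a single memoryless strategy wins from all its vertices~\cite{GTW02}.

\paragraph{Dependency quantified Boolean formulas.}
A DQBF consists of disjoint sets $X$ and $Y \neq \emptyset$ of Boolean variables, a set $S_y \subseteq X$ for each $y \in Y$, and a formula $\varphi$ over $X \cup Y$. It is \emph{true} if there are functions $f_y \colon \{0,1\}^{S_y} \to \{0,1\}$ such that $\varphi$ holds under every assignment $\alpha$ with $\alpha(y) = f_y(\alpha|_{S_y})$ for all $y \in Y$. Deciding truth is \NEXP-complete~\cite{PRA01}. We may take $\varphi$ in conjunctive normal form, by adding to $Y$ the auxiliary variables of the usual linear-size transformation, each with dependency set $X$.

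\section{Truncating the Costs}\label{sec:truncate}

This section contains the main step of the proof. We fix an instance and set
\[
K = B + 1 + (t+1)\cdot|V|\cdot W.
\]
The \emph{truncation} of $x \in \nat$ is $\tr{x} = \min\{x,K\}$, and we let $\tr{\infty} = \infty$. Vectors are truncated componentwise. Truncation is monotone, and $\tr{c} \le c$.

We call a strategy \emph{robust} if, for every lost consistent play $\pi$, there is a consistent history $h$ such that
\[
\cost(h) < \tr{\cost(\pi)}.
\]
A robust strategy is a solution, because by~\eqref{eq:prefix} any consistent play extending $h$ dominates $\pi$.

\begin{proposition}\label{prop:robust}
If there is a solution, then there is a robust strategy.
\end{proposition}

The idea is that Player~0 follows a solution with a pointer into its tree of histories. Once he is over budget, he moves the pointer back whenever it closes a cycle that visits no new target of Player~1.

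\begin{proof}
Call a history $h$ \emph{late} if $w(h) > B$ and $\val(h) > B$. Every history extending a late history is late, and every play extending it is lost. By~\eqref{eq:prefix}, if $\pi$ is a lost play or a late history, then its prefixes that are not late have weight at most $B$. The \emph{type} of a history $h$ is the pair formed by $\last(h)$ and the set of indices $i \geq 1$ such that $h$ visits $T_i$.

Let $\sigma$ be a solution. We define a history $r(g)$ for each history $g$ by $r(v_0) = v_0$ and
\[
r(gv) =
\begin{cases}
\text{the shortest late prefix of $r(g)$ with the same type as $r(g)v$,} & \text{if there is one,}\\
r(g)v & \text{otherwise,}
\end{cases}
\]
and we let $\tau(g) = \sigma(r(g))$. The following properties hold by induction on $g$. The first one also shows that $r$ and $\tau$ are well defined.
\begin{enumerate}
\item[(a)] The histories $r(g)$ and $g$ have the same type, $w(r(g)) \le w(g)$, and $\cost(r(g)) \le \cost(g)$.
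\item[(b)] If $g$ is not late, then $r(g) = g$. If $g$ is late, then so is $r(g)$.
\item[(c)] The late prefixes of $r(g)$ have pairwise distinct types.
\item[(d)] If $g$ is consistent with $\tau$, then $r(g)$ is consistent with $\sigma$.
\end{enumerate}
For (a), appending $v$ to both $r(g)$ and $g$ preserves the three relations. Passing to a prefix of the same type then keeps the cost and does not increase the weight. For (b), if $g$ is not late, then $r(g) = g$ has no late prefix, so $r(gv) = gv$. If $g$ is late, then so is $r(g)$, and both cases of the definition give a late history. Property (c) holds because $r(g)v$ is kept only when its type differs from those of the late prefixes of $r(g)$. For (d), if $gv$ is consistent with $\tau$, then $r(g)v$ is consistent with $\sigma$, and $r(gv)$ is a prefix of it.

We draw two consequences. First, by (b), a play without late prefix is consistent with $\tau$ if and only if it is consistent with $\sigma$. This applies to all won plays. Second, the set of visited targets only grows along a history, so by (c) the history $r(g)$ has at most $(t+1)\cdot|V|$ late prefixes. If $g$ is late, the other prefixes of $r(g)$ have weight at most $B$, and hence $w(r(g)) < K$.

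Now let $\pi$ be a lost play consistent with $\tau$. We claim that some lost play $\pi'$ consistent with $\sigma$ satisfies $\cost(\pi') \le \tr{\cost(\pi)}$.
\begin{itemize}
\item If $\pi$ has no late prefix, then it is consistent with $\sigma$ and its finite costs are at most $B$. We take $\pi' = \pi$.
\item Otherwise, choose a late prefix $g$ of $\pi$ with $\cost(g) = \cost(\pi)$. By (d), $r(g)$ extends to a play $\pi'$ consistent with $\sigma$, and $\pi'$ is lost by (b). Using~\eqref{eq:prefix}, then $w(r(g)) < K$, then (a), we get
\[
\cost(\pi') \le \cost(r(g)) = \tr{\cost(r(g))} \le \tr{\cost(\pi)}.
\]
\end{itemize}
As $\sigma$ is a solution, $\pi'$ is not Pareto-optimal for $\sigma$. It is thus dominated by a play $\rho$ that is Pareto-optimal for $\sigma$. The play $\rho$ is won, so it is also consistent with $\tau$. A long enough prefix $h$ of $\rho$ satisfies $\cost(h) = \cost(\rho) < \cost(\pi') \le \tr{\cost(\pi)}$. Hence $\tau$ is robust.
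\end{proof}

\paragraph{Example.}
Let Player~1 move from $v_0$ to $a$ or $b$. Both vertices belong to Player~0, and each has a loop of weight~$1$ and an edge to a sink $z$. All other weights are null, $T_0 = \{a\}$, $T_1 = \{z\}$, and $B = 0$. Looping $n$ times on $a$ and $n+1$ times on $b$ before moving to $z$ is a solution for every $n$, but it is not robust when $n \ge K$. For such $n$, the strategy $\tau$ is unchanged on $a$. On $b$, its pointer keeps returning to the late history $v_0bb$, so it loops forever. The lost play now has cost $\infty$, and $\tau$ is robust although its Pareto-optimal cost is still $n$.

\section{Certificates of Exponential Size}\label{sec:certificates}

Robustness involves only the truncated costs of lost plays. This allows us to work in a finite arena.

\subsection{Extended Arena and Certificates}

Let $\Gamma = \{0,\dots,K,\infty\}^t$ and $Q = V \times \{0,\dots,K\} \times \{0,\dots,K,\infty\} \times \Gamma$. The \emph{record} of a history $h$ is
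\[
\rec(h) = \big(\last(h),\ \tr{w(h)},\ \tr{\val(h)},\ \tr{\cost(h)}\big) \in Q.
\]
The arena $H$ has vertex set $Q$, and $(u,x,y,c)$ belongs to the owner of $u$. For each $(u,v) \in E$, this vertex has an edge to $(v,x',y',c')$, where $x' = \tr{x + w(u,v)}$, and $(y',c')$ is obtained from $(y,c)$ by replacing $\infty$ with $x'$ in each component whose target contains $v$. This edge leads from $\rec(h)$ to $\rec(hv)$. The continuations of a history $h$ therefore correspond exactly to the paths of $H$ from $\rec(h)$, and we identify them.

For a set $P$ of histories, define
\begin{align*}
D(P) &= \{c \in \Gamma \mid \cost(h) < c \text{ for some } h \in P\},\\
F(P) &= \{(v,x,y,c) \in Q \mid y \le B \text{ or } c \in D(P)\},
\end{align*}
and let $\Win(P)$ be the winning region for $F(P)$ in $H$. Along a play $\pi$, the last two components of the record are eventually equal to $\tr{\val(\pi)}$ and $\tr{\cost(\pi)}$. Since $K > B$, it follows that
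\begin{equation}\label{eq:buchi}
\pi \text{ visits $F(P)$ infinitely often} \quad\Longleftrightarrow\quad \pi \text{ is won or } \tr{\cost(\pi)} \in D(P).
\end{equation}

A \emph{tree} is a finite, prefix-closed set $P$ of histories containing $v_0$. The \emph{children} of a node $h \in P$ are the nodes of the form $hv$. A \emph{certificate} is a tree $P$ such that
\begin{enumerate}
\item[(C1)] every node ending in $V_0$ has at most one child, and
\item[(C2)] $\rec(h) \in \Win(P)$ for every node $h$.
\end{enumerate}

\begin{lemma}\label{lem:sound}
If there is a certificate, then there is a solution.
\end{lemma}

\begin{proof}
Let $P$ be a certificate, and let $\mu$ be a memoryless strategy in $H$ that wins from all of $\Win(P)$. After a history $h$ ending in $V_0$, the strategy $\sigma$ moves to the child of $h$ if $h$ is a node of $P$ that has one. Otherwise it plays the move of $\mu$ at $\rec(h)$. By (C1), $\sigma$ is well defined and every node of $P$ is consistent with it.

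Let $\pi$ be a lost consistent play, and let $h$ be its longest prefix in $P$. From $h$ on, Player~0 follows $\mu$. So $\pi$ visits $F(P)$ infinitely often by (C2), and $\tr{\cost(\pi)} \in D(P)$ by~\eqref{eq:buchi}. Thus $\sigma$ is robust, and hence a solution.
\end{proof}

\subsection{Bounding the Size of a Certificate}

To go from a robust strategy to a small certificate, we keep one history per vector of $\Gamma$ and then cut out repetitions between branching points.

\begin{lemma}\label{lem:small}
If there is a robust strategy, then there is a certificate with at most $2\cdot|\Gamma|\cdot|Q|$ nodes.
\end{lemma}

\begin{proof}
Let $\tau$ be robust. For each $c \in \Gamma$, choose a consistent history of cost $< c$ if there is one. These histories, their prefixes and $v_0$ form a tree $P_0$ that has at most $|\Gamma|$ leaves and satisfies (C1). By robustness and~\eqref{eq:buchi}, every play consistent with $\tau$ visits $F(P_0)$ infinitely often. Continuing with $\tau$ after a node $h$ therefore wins from $\rec(h)$, which gives (C2).

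Among the certificates with at most $|\Gamma|$ leaves, let $P$ be one with the fewest nodes, and suppose that $|P| > 2\cdot|\Gamma|\cdot|Q|$. Call a node \emph{unary} if it has exactly one child. Fewer than $2\cdot|\Gamma|$ nodes are not unary. For a node $g$, let $e(g)$ be its shortest non-unary extension in $P$, possibly $g$ itself. By the pigeonhole principle, there are distinct nodes $g$ and $h$ with $e(g) = e(h)$ and $\rec(g) = \rec(h)$. Both are prefixes of $e(g)$, so we may assume that $g \prefix h$. All nodes from $g$ up to, but excluding, $h$ are unary. We replace the subtree at $g$ by the subtree at $h$:
\[
P' = \{p \in P \mid g \not\prefix p\} \ \cup\ \{gu \mid u \in V^*,\ hu \in P\}.
\]
This tree satisfies (C1), and it has as many leaves as $P$ but fewer nodes. Since $\rec(gu) = \rec(hu)$, every record of a node of $P'$ is a record of a node of $P$.

As $g$ and $h$ have the same record, they visit the same targets. So all nodes between them have the same cost as $g$, which is in $P'$. Moreover, $\cost(gu) \le \cost(hu)$ because $w(g) \le w(h)$. Hence $D(P) \subseteq D(P')$, and thus $\Win(P) \subseteq \Win(P')$. So $P'$ satisfies (C2), which contradicts the minimality of $P$.
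\end{proof}

\section{Complexity of the SPS Problem}\label{sec:complexity}

We now prove the two halves of Theorem~\ref{thm:main}.

\subsection{\NEXP-Membership}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
By Proposition~\ref{prop:robust} and Lemmas~\ref{lem:sound} and~\ref{lem:small}, there is a solution if and only if there is a certificate with at most $2\cdot|\Gamma|\cdot|Q|$ nodes. We have
\[
|\Gamma| = (K+2)^t \qquad\text{and}\qquad |Q| \le |V|\cdot(K+2)^{t+2}.
\]
Both numbers are at most exponential in the size of the instance, since $K$ has polynomially many bits. The algorithm guesses a tree $P$ with at most $2\cdot|\Gamma|\cdot|Q|$ nodes and computes the costs and records of its nodes. It then computes $D(P)$ and $\Win(P)$, and checks (C1) and (C2). This takes time polynomial in $|Q|$ and in the size of the instance.
\end{proof}

\subsection{\NEXP-Hardness}

We reduce from DQBF. In the lost plays, Player~0 completes an assignment of $X$ to one of $X \cup Y$. Such plays will be dominated exactly when the assignment respects the dependencies and satisfies the clauses.

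\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Let $(X,Y,(S_y)_{y \in Y},\varphi)$ be a DQBF with $\varphi$ in conjunctive normal form. We build an arena whose vertices carry sets of \emph{labels}. The labels are the literals over $X \cup Y$, a label $\test_y$ for each $y \in Y$, a label $\test_C$ for each clause $C$, and a symbol $\star$. For each label, the vertices that carry it form a target of Player~1. The target $T_0$ is the set of vertices that carry $\star$. All weights are null and $B = 0$. Thus a play is won if and only if it sees $\star$, and $\rho$ dominates $\pi$ if and only if the labels seen by $\rho$ strictly include those seen by $\pi$.

A player \emph{sets} a variable $z$ by choosing between two fresh vertices, labeled $z$ and $\neg z$, that both lead to the next step. A \emph{sink} is a vertex whose only edge is a loop. From the initial vertex, Player~1 enters one of the following disjoint gadgets.
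\begin{itemize}
\item \emph{The main gadget.} Player~1 sets the variables of $X$, and then Player~0 sets those of $Y$. Finally, Player~1 chooses a test and moves to a sink labeled by this test alone.
\item \emph{One gadget for each $y \in Y$.} Player~1 sets the variables of $S_y$, and then Player~0 sets $y$. The play ends in a sink labeled by $\star$, $\test_y$, and both literals of every variable outside $S_y \cup \{y\}$.
\item \emph{One gadget for each clause $C$ and literal $\ell$ of $C$.} It is a sink labeled by $\star$, $\test_C$, and all literals except the negation of $\ell$.
\end{itemize}
The construction takes polynomial time. A strategy for Player~0 amounts to an arbitrary function $\gamma \colon \{0,1\}^X \to \{0,1\}^Y$ for the main gadget, together with an arbitrary function $f_y \colon \{0,1\}^{S_y} \to \{0,1\}$ for the gadget of each $y$.

The lost consistent plays are those of the main gadget. Each is given by a test and an assignment $\alpha = (\beta,\gamma(\beta))$ with $\beta \in \{0,1\}^X$. They all see the same number of labels, so none of them dominates another. A won play sees $\star$, so it dominates such a play if and only if it sees the same test and all the literals true under $\alpha$. For $\test_y$, a consistent play of this kind exists if and only if $\alpha(y) = f_y(\alpha|_{S_y})$. For $\test_C$, one exists if and only if some literal of $C$ is true under $\alpha$.

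The strategy is therefore a solution if and only if, for every $\beta$, we have $\gamma(\beta) = (f_y(\beta|_{S_y}))_{y \in Y}$ and the assignment $(\beta,\gamma(\beta))$ satisfies $\varphi$. Such a strategy exists if and only if the DQBF is true.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have reproved the \NEXP-completeness theorem of~\cite{BBR23} by bounding the costs that must be dominated instead of the costs that dominate them. Their intermediate result, that every solution can be improved into one with bounded Pareto-optimal costs, is neither used nor reproved here. Their exponential bound on memory does follow: the strategy of Lemma~\ref{lem:sound} only remembers a node of $P$ or a record, so $O(|V|\cdot(K+2)^{2t+2})$ memory states suffice.

The case where each target has its own weight function is left open in~\cite{BBR23,BGR24}, and we do not settle it. In Proposition~\ref{prop:robust}, we use a common weight function to ensure that the follower has paid at most $B$ while the leader is still within his budget. With separate functions, a cycle may be free for the leader and costly for the follower. It would be interesting to know whether a computable truncation threshold exists in that setting.

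\end{document}
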